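# Nearly Tight Time–Sample Tradeoffs for Attribute-Efficient Learning of Depth-Three Formulas with Bounded Middle Fan-in, under a Sparse LPN Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm can sometimes save examples by spending more time. We determine the rate of this exchange for a natural concept class: OR–AND–OR formulas with $s$ leaves whose AND gates have fan-in at most a constant $k$. These are the complements of conjunctions of $k$-term DNF formulas. For every $1\le \ell\le s$, the class can be learned over $n$ variables, under any distribution, in time $n^{O(k\ell)}/\epsilon$ from $O(s^k\log n/(\ell^{k-1}\epsilon))$ examples.

We prove that this whole curve is optimal up to a factor $s^{\eta}$, for any fixed $\eta>0$. The lower bound takes $n=2^{\lceil s^\gamma\rceil}$ for a small constant $\gamma$. It assumes a published conjecture on learning parity with noise (LPN) for sparse matrices of large dual distance. Under this conjecture the optimal exponent of $s$ for polynomial-time attribute-efficient learning is exactly $k$, while the information-theoretic exponent is 1. Under a separate low-noise assumption which we formulate, even 2-term DNF formulas with $s$ literals require $s^{3/2-\eta}$ examples in polynomial time.

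## 1 Introduction

The number of examples needed to learn a concept class is well understood when computation is free. Much less is known about how this number depends on the time available. Blumer, Ehrenfeucht, Haussler and Warmuth [8] asked for such tradeoffs in 1989. This paper determines one, conditionally, for a class defined only by the shape and size of a formula.

The classical candidate for a tradeoff is $k$-term DNF. Few examples suffice to identify such a formula, but Pitt and Valiant [21] showed that finding a consistent one is NP-hard. Their remedy is to multiply the formula out into a $k$-CNF and learn that instead. Combined with the attribute-efficient algorithms of Haussler [16] and Littlestone [20], this learns a formula with $s$ literals in polynomial time from about $s^k\log n$ examples. An unbounded learner needs only about $s\log n$. The same method applies to any conjunction of $k$-term DNF formulas, and we ask whether the loss from $s$ to $s^k$ is unavoidable.

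Decatur, Goldreich and Ron [13] gave the first classes with a provable gap of this kind, assuming one-way functions. Servedio [22] then obtained nearly maximal gaps for decision lists:

**Theorem 1 [Servedio]** *Suppose that length-preserving one-way permutations exist. For each $k\ge1$, some subclass of the $k$-decision lists over $n$ variables has sample complexity $O(1/\epsilon)$ for unbounded learners and $\Theta(n^k/\epsilon)$ for polynomial-time learners.*

Blanc, Koch, Strassle and Tan [7] have obtained comparable gaps from worst-case assumptions. In all these results the hard problem is written into the definition of the class. The saving in examples comes all at once, when the learner has time to solve that problem. Servedio asked for gaps, and for hardness of attribute-efficient learning, in simpler classes.

For natural classes the picture is less complete. Daniely, Linial and Shalev-Shwartz [10] proved a conditional gap for agnostic learning of halfspaces over sparse vectors, with upper and lower bounds of different exponents. The reductions of [11, 12] conditionally force the exponent for $t$-term DNF to grow with $t$, but do not determine it. Feldman [15] related attribute-efficient learning of parities to decoding random linear codes. Sharper tradeoffs are known or conjectured for statistical problems with a prescribed data distribution, such as sparse principal component analysis [6, 14] and tensor completion [5].

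Let $F_{k,s}$ be the class of OR–AND–OR formulas with at most $s$ leaves in which each AND gate has fan-in at most $k$. Each such formula is a $k$-DNF, and hence a $k$-decision list. Write $\mathcal{CSC}(C;n,\epsilon,T)$ for the number of examples needed to learn $C$ in time $T$. Our main result is the following. Assumption $\mathrm A_\beta$ is stated in Section 4.1, and for every $\beta<1$ it follows from a conjecture of Applebaum, Damgård, Ishai, Nielsen and Zichron [3].

**Theorem 2** *Fix $k\ge2$ and $0<\eta<1$, and suppose that Assumption $\mathrm A_\beta$ holds for every $\beta<1$. Let $\gamma>0$ be a sufficiently small constant, let $K$ be a sufficiently large constant, and put $n=2^{\lceil s^\gamma\rceil}$. For all sufficiently large $s$, all integers $1\le\ell\le s$ and all $1/n\le\epsilon\le1/10$,*

$$\frac{s^{k-\eta}}{\ell^{k-1}\,\epsilon}\;\le\;\mathcal{CSC}(F_{k,s};\,n,\,\epsilon,\,n^{K\ell})\;\le\;\frac{s^{k+\eta}}{\ell^{k-1}\,\epsilon}.$$

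*The upper bound is unconditional. The lower bound holds even for monotone read-once formulas. For the polynomial-time case $\ell=1$ it is enough that $\mathrm A_\beta$ holds for some $\beta>0$.*

Under the assumption, then, no polynomial-time algorithm learns $F_{k,s}$ from $s^{k-\eta}\,\mathrm{polylog}(n)/\epsilon$ examples, whatever hypotheses it uses. Multiplying the formula out is essentially optimal. The benefit of extra time also arrives gradually: for $0\le\lambda\le1$, the exponent of $s$ at time $n^{O(s^\lambda)}$ is $k-(k-1)\lambda$. To our knowledge this is the first syntactically defined class for which distribution-free, noise-free learning has matching exponents along an entire tradeoff curve.

Our second result concerns simpler concepts and uses a different, low-noise assumption. It shows that 2-term DNF formulas with $s$ literals need $s^{3/2-\eta}$ examples in polynomial time. It also shows that the bound $s^{k-\eta}$ holds with a top gate of constant fan-in.

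These results have a price. Our assumptions are stronger than the existence of one-way functions, and we do not derive them from LPN on uniformly random sparse matrices. Our lower bounds also use a subexponential number of irrelevant variables.

All our constructions rest on one idea. As in [10, 11, 12], a hidden assignment becomes the target concept and constraints on it become examples. Random constraints on $k$ out of $s$ hidden *bits* cannot give the exponent $k$, since about $s^{k/2}$ of them can be refuted efficiently [2]. We instead let each leaf of the formula stand for a *block* of hidden bits. There is one variable for each possible value of the block, and only the variable for the true value is relevant.

A leaf can then evaluate any function of its block, and different examples can ask for different functions. This removes the short linear dependencies which limit the one-bit construction, and allows almost $s^k$ constraints. Generators which read a few blocks of their seed were introduced for other purposes by Lin and Tessaro [19].

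Section 2 fixes notation. Section 3 gives the algorithm and Section 4 the matching lower bound. Section 5 treats 2-term DNF and constant top fan-in, and Section 6 lists open problems.

## 2 Preliminaries

A learner for a class $C$ of functions $f:\{0,1\}^n\to\{0,1\}$ receives independent examples $\langle x,f(x)\rangle$, where $x$ is drawn from an unknown distribution $\mathcal D$. It *learns $C$ with accuracy $\epsilon$* if, for every $f\in C$ and every $\mathcal D$, with probability at least $9/10$ it outputs a circuit $h$ with $\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]\le\epsilon$.

We measure time on a fixed universal machine, and include the lengths of the program and of its output. Extending the notation of [13, 22], $\mathcal{CSC}(C;n,\epsilon,T)$ is the least number of examples with which a learner running in time $T$ learns $C$ with accuracy $\epsilon$.

A *clause* is a nonempty OR of literals. A formula in $F_{k,s}$ is an OR of *terms*, each of which is an AND of between 1 and $k$ clauses, with at most $s$ occurrences of literals in total. A formula is *monotone read-once* if it has no negations and no variable occurs twice. The complement of a $k$-term DNF with $s$ literals lies in $F_{k,s}$.

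Logarithms are to base 2. Arithmetic on bit vectors is over $GF(2)$. We write $|v|$ for the Hamming weight of $v$ and $\mathbf 1$ for the all-ones vector. Implicit constants may depend on any parameter which has been declared fixed.

## 3 An Algorithm for Every Time Bound

This section establishes the upper bound:

**Theorem 3** *Fix $k$, and let $1\le\ell\le s\le n$ with $n\ge 2$. The class $F_{k,s}$ can be learned on-line with at most*

$$B=2s\lceil s/\ell\rceil^{k-1}\lceil\log 6n\rceil+1$$

*mistakes and time $n^{O(k\ell)}$ per trial. It can be learned with accuracy $\epsilon$ from $O(B/\epsilon)$ examples in time $n^{O(k\ell)}/\epsilon$.*

The algorithm is Littlestone's Winnow [20] with nonuniform initial weights, run over an expanded set of features. Trading time for mistakes by such an expansion is a familiar method; see [18].

### 3.1 The Features

A *feature* $\phi$ is an AND of between 1 and $k$ clauses, each with at most $\ell$ literals. Let $\|\phi\|$ be its number of literals.

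Write $\phi$ as a list of literals, each marked "clause continues", "clause ends" or "feature ends". This is a prefix-free code over an alphabet of size $6n$. With $q=\lceil\log 6n\rceil$, Kraft's inequality gives $\sum_\phi 2^{-q\|\phi\|}\le1$. There are $n^{O(k\ell)}$ features.

Given $f\in F_{k,s}$, split each clause into at most $\lceil s/\ell\rceil$ pieces of at most $\ell$ literals, and distribute each AND over these pieces. This writes $f$ as the OR of a set $\Phi$ of features. Each leaf of $f$ is copied into at most $\lceil s/\ell\rceil^{k-1}$ features, so

$$\sum_{\phi\in\Phi}\|\phi\|\le s\lceil s/\ell\rceil^{k-1}.\tag{1}$$

### 3.2 Proof of Theorem 3

Give $\phi$ the initial weight $2^{-q\|\phi\|}$. Predict 1 on $x$ if the features satisfied by $x$ have total weight at least 1. After a false negative, double the weights of the satisfied features. After a false positive, set them to zero.

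No member of $\Phi$ is ever set to zero. Each false negative doubles the weight of some $\phi\in\Phi$ while that weight is below 1, and this can happen to $\phi$ at most $q\|\phi\|$ times. By (1) there are at most $qs\lceil s/\ell\rceil^{k-1}$ false negatives.

The total weight starts at no more than 1. It rises by less than 1 at a false negative and falls by at least 1 at a false positive. So there is at most one more false positive than there are false negatives, which proves the mistake bound.

For the second statement, let $t$ be the least power of two which is at least $10B/\epsilon$. Run the algorithm on $t$ random examples and output the hypothesis held before a uniformly chosen trial. Its expected error is at most $B/t\le\epsilon/10$, and Markov's inequality finishes the proof. ■

## 4 A Matching Lower Bound

We derive Theorem 2 from the following more general statement:

**Theorem 4** *Suppose that Assumption $\mathrm A_\beta$ holds. Fix $k\ge2$ and $0<\eta,\gamma<1$. For all sufficiently large $s$, if the integers $n,m\ge1$ and the number $L$ satisfy*

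$$s^\gamma\le\log n\le L\qquad\text{and}\qquad m\,L^{(k-1)/\beta}\le s^{k-\eta},$$

*then $\mathcal{CSC}(F_{k,s};n,\epsilon,2^L)>m/\epsilon$ for every $0<\epsilon\le1/10$. The same holds for the monotone read-once formulas in $F_{k,s}$.*

### 4.1 Cryptographic Preliminaries

Let $A$ be a matrix over $GF(2)$ with $N$ columns. Its *dual distance* is the least size of a nonempty set of rows which sums to zero, and is infinite if there is no such set. A *noisy codeword of rate $\mu$* is a vector $v=Az+e$, where $z\in\{0,1\}^N$ is uniform and the bits of $e$ are independently 1 with probability $\mu$.

**Definition 5** *A circuit* breaks $(A,\mu)$ *if its acceptance probabilities on a noisy codeword of rate $\mu$ and on a uniform vector differ by at least $1/4$.*

**Assumption $\mathrm A_\beta$** ($0<\beta<1$). *Fix any constants $d,g\ge1$ and $0<\mu<1/2$. For all sufficiently large $N$, suppose that $A$ has $N$ columns, at most $N^g$ rows, at most $d$ ones in each row, and dual distance at least $D\ge N^{1/g}$. Then no circuit of size at most $2^{D^\beta}$ breaks $(A,\mu)$.*

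Sparse LPN goes back to Alekhnovich [1]. The conjecture of [3] asserts security against circuits of size $2^{\Omega(D)}$ for all such matrices, so it implies $\mathrm A_\beta$ for each $\beta<1$. We apply the assumption only to the random matrices described next. Appendix B discusses it further.

### 4.2 Block Matrices

The distribution $\mathcal M(k,S,b,a,M,J)$, where $1\le a\le b$, is defined as follows.

- There are $N=kSb$ columns. They are divided into *blocks* $(j,u)$, for $j\in[k]$ and $u\in[S]$, of $b$ columns each.
- There are $M$ *groups* of $J$ rows each.
- Group $i$ chooses $u_{i1},\dots,u_{ik}\in[S]$ uniformly. We say that it *uses* the blocks $(j,u_{ij})$.
- Each row of the group has a uniform vector of weight $a$ in each block the group uses, and zeros elsewhere.

All choices are independent. Every row has weight $ka$.

Let $A_{ij}$ be the $J\times b$ submatrix in group $i$ and block $(j,u_{ij})$. Let $z_{j,u}$ be the part of $z$ in block $(j,u)$. The part of a noisy codeword which belongs to group $i$ is

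$$v_i=\sum_{j=1}^k A_{ij}\,z_{j,u_{ij}}+e_i .\tag{2}$$

The next lemma is the source of the tradeoff curve.

**Lemma 6** *Let $k\ge2$, $S\ge7$, $0<\delta<1$ and $c=\lceil(k+1)/\delta\rceil$. Suppose that*

$$M D^{k-1}\le S^{k-\delta}\qquad\text{and}\qquad\binom ba\ge(4M2^J)^c .$$

*Then a matrix drawn from $\mathcal M(k,S,b,a,M,J)$ has dual distance greater than $D$ with probability at least $1/2$.*

**Proof:** Call the choice of the $u_{ij}$ *spread* if every set of $h\le D$ groups uses at least $h/c$ distinct blocks.

Suppose that some $h\le D$ groups use only $r<h/c$ blocks. Then $r\le D$, and there are nonempty sets $V_1,\dots,V_k\subseteq[S]$ of size at most $r$ such that at least $cr$ groups have $(u_{i1},\dots,u_{ik})\in V_1\times\dots\times V_k$. There are at most $S^{kr}$ choices of these sets. For each choice the probability of this event is at most

$$\binom M{cr}\left(\frac rS\right)^{kcr}\le\left(\frac{3Mr^{k-1}}{cS^k}\right)^{cr}\le S^{-\delta cr}\le S^{-(k+1)r}.$$

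The choice therefore fails to be spread with probability at most $\sum_{r\ge1}S^{-r}\le1/6$.

Now fix a spread choice. Consider a nonempty set of at most $D$ rows which meets exactly $h$ groups. In each block used by these groups, the sum of the rows is a sum of one or more independent uniform vectors of weight $a$. Conditioning on all but one of them shows that this sum is zero with probability at most $1/\binom ba$.

Different blocks are independent, and at least $h/c$ are used. So the rows sum to zero with probability at most

$$\binom ba^{-h/c}\le(4M2^J)^{-h}.$$

At most $(M2^J)^h$ sets of rows meet exactly $h$ groups. Hence the probability that some nonempty set of at most $D$ rows sums to zero is at most $\sum_{h\ge1}4^{-h}=1/3$. The two failure probabilities add up to at most $1/2$. ■

### 4.3 From Learners to Distinguishers

**Definition 7** *Let $A$ have $M$ groups of $J$ rows. The pair $(A,\mu)$* embeds in *a class $C$ over $\{0,1\}^n$ if there are maps $X_1,\dots,X_M:\{0,1\}^J\to\{0,1\}^n$ with the following property. With probability at least $0.99$ over a noisy codeword $v$, some $f\in C$ satisfies $f(0^n)=0$ and*

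$$f(X_i(v_i))=1,\qquad f(X_i(v_i+\mathbf 1))=0\qquad\text{for all } i\in[M].$$

**Lemma 8** *There is an absolute constant $K_0\ge1$ for which the following holds. Suppose that $(A,\mu)$ embeds in $C$, that $0<\epsilon\le1/10$, and that $\mathcal{CSC}(C;n,\epsilon,T)\le M/(1000\epsilon)$. Then a circuit of size $(TnM2^J)^{K_0}$ breaks $(A,\mu)$.*

**Proof:** On input $v$, choose independent uniform bits $y_1,\dots,y_M$ and set

$$x^i=X_i\big(v_i+(1-y_i)\mathbf 1\big).$$

Run the learner, answering each request for an example as follows. With probability $10\epsilon$, return $\langle x^i,y_i\rangle$ for a uniform $i\in[M]$. Otherwise return $\langle0^n,0\rangle$, which plays the role of the useless example in [22].

If the learner exceeds its time or sample bound, or fails to output a circuit, take $h\equiv0$. Otherwise let $h$ be its hypothesis. Choose a fresh uniform $i^*\in[M]$ and accept if $h(x^{i^*})=y_{i^*}$.

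Suppose that $v$ is a noisy codeword. With probability at least $0.99$, all the labels agree with a single $f\in C$. In that case $h$ has error at most $\epsilon$ with probability at least $0.9$, and then $h(x^i)\ne y_i$ for at most $M/10$ indices. We therefore accept with probability at least $0.99\cdot0.9\cdot0.9>0.8$.

Suppose instead that $v$ is uniform. Then $(x^1,\dots,x^M)$ is independent of $(y_1,\dots,y_M)$. The index $i^*$ was used to answer a request with probability at most

$$\frac{M}{1000\epsilon}\cdot\frac{10\epsilon}{M}=0.01 .$$

If it was not used, $y_{i^*}$ is a fair coin given $h$ and $x^{i^*}$. We therefore accept with probability at most $0.51$.

Some fixing of the random choices preserves the difference of at least $1/4$. With the maps $X_i$ stored as tables, the resulting computation has a circuit of size polynomial in $T$, $n$, $M$ and $2^J$. ■

### 4.4 The Formulas

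Let $A$ be in the support of $\mathcal M(k,S,b,a,M,J)$, with $J$ odd. Define

$$P=\{(p_1,\dots,p_k)\in(\{0,1\}^J)^k:\ |p_1+\dots+p_k|<J/2\}.$$

We use a variable $x_{p,j,u,\sigma}$ for each $p\in P$, each block $(j,u)$ and each $\sigma\in\{0,1\}^b$. Any further variables are set to 0 in all examples. The concept associated with the secret $z$ is

$$f_z=\bigvee_{p\in P}\ \bigwedge_{j=1}^k\ \bigvee_{u=1}^S x_{p,\,j,\,u,\,z_{j,u}} .$$

This formula is monotone and read-once. It has at most $2^{kJ}$ terms and at most $kS2^{kJ}$ leaves, and $f_z(0^n)=0$.

**Lemma 9** *Suppose that $kS2^{kJ}\le s$, $s2^b\le n$ and $M(4\mu)^{J/2}\le0.01$. Then $(A,\mu)$ embeds in the class $\{f_z\}\subseteq F_{k,s}$.*

**Proof:** The first two conditions bound the numbers of leaves and variables. For $w\in\{0,1\}^J$ define the tables

$$T^w_{i1}(\sigma)=A_{i1}\sigma+w,\qquad T^w_{ij}(\sigma)=A_{ij}\sigma\quad(2\le j\le k).$$

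In the example $X_i(w)$, set $x_{p,j,u,\sigma}=1$ exactly when $u=u_{ij}$ and $T^w_{ij}(\sigma)=p_j$. This definition does not involve $z$.

On $X_i(w)$, clause $j$ of term $p$ is true exactly when $p_j=T^w_{ij}(z_{j,u_{ij}})$. So $f_z$ is true exactly when the tuple of these $k$ table entries lies in $P$. By (2) the entries sum to $w+v_i+e_i$. Hence

$$f_z(X_i(w))=1\iff|w+v_i+e_i|<J/2 .$$

If $|e_i|<J/2$, the right side holds for $w=v_i$ and fails for $w=v_i+\mathbf 1$. Finally, $\Pr[|e_i|>J/2]\le2^J\mu^{J/2}=(4\mu)^{J/2}$, and a union bound over $i$ completes the proof. ■

The noise is thus absorbed by the formula. Outside the failure event of Lemma 9, the learner sees only correct labels.

### 4.5 Proof of Theorem 4

Define the constants

$$\theta=\frac{\eta}{4k^2},\quad\delta=\frac\eta4,\quad c=\left\lceil\frac{k+1}\delta\right\rceil,\quad a=\left\lceil\frac{2c(k+2)}\gamma\right\rceil,\quad\mu=2^{-2-2(k+1)/\theta}.$$

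Let $J$ be the least odd integer which is at least $\theta\log s$, and put

$$S=\left\lfloor\frac s{k2^{kJ}}\right\rfloor,\quad b=\left\lfloor\frac{s^\gamma}2\right\rfloor,\quad M=1000m,\quad D=\left\lceil(4K_0L)^{1/\beta}\right\rceil,\quad N=kSb.$$

**Claim 10** *For all sufficiently large $s$:*

1. *The hypotheses of Lemma 9 hold, and $M,2^J\le n$.*
2. *The hypotheses of Lemma 6 hold.*
3. *$N\ge s^{1/2}$, $MJ\le N^{2k+2}$ and $D\ge N^{\gamma/2}$.*

**Proof:** See Appendix A. ■

By Lemma 6 we may fix a matrix $A$ in the support of $\mathcal M(k,S,b,a,M,J)$ with dual distance greater than $D$. Its row weight $ka$ and the noise rate $\mu$ are constants. By part 3 of the claim, Assumption $\mathrm A_\beta$ applies, so no circuit of size $2^{D^\beta}$ breaks $(A,\mu)$.

By Lemma 9, $(A,\mu)$ embeds in the monotone read-once formulas of $F_{k,s}$. Suppose these could be learned in time $2^L$ from $m/\epsilon=M/(1000\epsilon)$ examples. Lemma 8 would then break $(A,\mu)$ with a circuit of size

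$$(2^L\,n\,M\,2^J)^{K_0}\le2^{4K_0L}\le2^{D^\beta},$$

a contradiction. ■

### 4.6 Proof of Theorem 2

Take $\gamma\le\eta/(8k)$. For $\epsilon\ge1/n$ and sufficiently large $K$, the algorithm of Theorem 3 runs in time $n^{K\ell}$ and uses $O(s^{k+\gamma}/(\ell^{k-1}\epsilon))$ examples. This gives the upper bound.

For the lower bound, put

$$L=K\ell\log n,\qquad m=\lceil s^{k-\eta}/\ell^{k-1}\rceil,\qquad 1/\beta=1+\eta/(16k).$$

Since $\ell\le s$ we have $m\le2s^{k-\eta}/\ell^{k-1}$. For large $s$ we also have $L\le s^2$, so

$$L^{(k-1)/\beta}\le L^{k-1}s^{\eta/8}=O(\ell^{k-1}s^{\eta/4}).$$

Thus $mL^{(k-1)/\beta}=O(s^{k-3\eta/4})$, and Theorem 4 applies with $\eta/2$ in place of $\eta$.

Finally, suppose that $\ell=1$ and that $\mathrm A_\beta$ holds for just one $\beta>0$. Take $\gamma\le\eta\beta/(8k)$. Then $L^{(k-1)/\beta}=O(s^{\eta/8})$, and Theorem 4 applies in the same way. ■

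By the conversion at the end of Section 3.2, the lower bound carries over to on-line learning. The exponent in the mistake bound of Theorem 3 is therefore optimal under the same assumption.

## 5 Gaps for Simpler Formulas

With a smaller noise rate the construction yields much simpler concepts:

**Theorem 11** *Suppose that Assumption B below holds. Fix $k\ge2$, $0<\eta<1/4$ and $K\ge1$. Let $\gamma>0$ be a sufficiently small constant and put $n=2^{\lceil s^\gamma\rceil}$. For all sufficiently large $s$ and all $0<\epsilon\le1/10$:*

- *Learning monotone read-once 2-term DNF formulas with at most $s$ literals in time $n^K$ requires more than $s^{3/2-\eta}/\epsilon$ examples.*
- *For some constant $r=r(k,\eta)$, learning the formulas in $F_{k,s}$ with at most $r$ terms in time $n^K$ requires more than $s^{k-\eta}/\epsilon$ examples.*

### 5.1 A Low-Noise Assumption

**Assumption B.** *There is a $\beta>0$ such that the following holds for all fixed $k,a,J,g$. Let $b,M,D$ and $0<\mu\le1/4$ depend on $S$, with $a\le b\le S^g$, $M\le S^g$ and $\mu D\ge S^{1/g}$. Draw $A$ from $\mathcal M(k,S,b,a,M,J)$. As $S\to\infty$, the probability tends to zero that $A$ has dual distance at least $D$ and yet a circuit of size $2^{(\mu D)^\beta}$ breaks $(A,\mu)$.*

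This assumption follows the usual practice of estimating LPN security by the bias of linear tests [9]. We formulate it here for these matrices, and we do not know how to derive it from Assumption $\mathrm A_\beta$. Theorems 2 and 4 do not use it.

### 5.2 Proof of Theorem 11

In both parts we take $b=\lfloor s^\gamma/2\rfloor$ and apply Lemma 6 with $\delta=\eta/4$. The parameter $J$ will be constant and $M$ will be polynomial in $s$. A sufficiently large constant $a$ therefore satisfies the second hypothesis of that lemma.

We begin with 2-term DNF. Two terms cannot take a majority vote over noisy equations, so we let each leaf remember which of its equations are wrong. Jain, Lin and Sahai [17] similarly store sparse LPN errors in the seed of a generator.

Use a block matrix with $k=2$ and $J=1$, and put

$$S=\lfloor s/4\rfloor,\quad M=1000\lceil s^{3/2-\eta}\rceil,\quad\mu=s^{-1/2},\quad D=\lceil s^{1/2+\eta/2}\rceil .$$

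Then $MD=O(s^{2-\eta/2})$, which is at most $S^{2-\delta}$ for large $s$. Also $\mu D\ge s^{\eta/2}$. By a Chernoff bound, with probability $1-o(1)$ no block is used by more than $2M/S$ rows. By Lemma 6 and Assumption B, we may fix a matrix $A$ with this property such that no circuit of size $2^{s^{\eta\beta/2}}$ breaks $(A,\mu)$.

For each $u\in[S]$ let $E_u=\{i:u_{i1}=u,\ e_i=1\}$, and let $t=\lceil2/\eta\rceil$. Then

$$\Pr[|E_u|\ge t]\le(2M\mu/S)^t=O(s^{-2}).$$

So with probability $1-o(1)$ all the sets $E_u$ have size at most $t$.

A *symbol* is a pair $\tau=(\sigma,E)$ with $\sigma\in\{0,1\}^b$, $E\subseteq[M]$ and $|E|\le t$. We use a variable $x_{p,j,u,\tau}$ for each $p\in\{0,1\}$, each block $(j,u)$ and each symbol $\tau$. For large $s$ there are at most $4S2^b(M+1)^t\le n$ of these.

When all the $E_u$ have size at most $t$, put $\tau_{1,u}=(z_{1,u},E_u)$ and $\tau_{2,u}=(z_{2,u},\emptyset)$, and define

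$$f=\bigvee_{p\in\{0,1\}}\ \bigwedge_{j=1}^2\ \bigwedge_{u=1}^S x_{p,\,j,\,u,\,\tau_{j,u}} .$$

This is a monotone read-once 2-term DNF with $4S\le s$ literals, and $f(0^n)=0$.

For a bit $w$, define

$$T^w_{i1}(\sigma,E)=A_{i1}\sigma+[i\in E]+w,\qquad T^w_{i2}(\sigma,E)=A_{i2}\sigma,$$

where $[i\in E]$ is 1 if $i\in E$ and 0 otherwise. In $X_i(w)$, set $x_{p,j,u,\tau}=0$ exactly when $u=u_{ij}$ and $T^w_{ij}(\tau)\ne p$.

Term $p$ is true on $X_i(w)$ exactly when both entries $T^w_{ij}(\tau_{j,u_{ij}})$ equal $p$. So $f$ is true exactly when the two entries agree. Since $[i\in E_{u_{i1}}]=e_i$, equation (2) shows that they sum to $w+v_i$. Thus $f(X_i(w))=1$ if and only if $w=v_i$, and $(A,\mu)$ embeds in the class.

A learner which violates the first statement would, by Lemma 8, break $(A,\mu)$ with a circuit of size $n^{O(1)}=2^{O(s^\gamma)}$. This is impossible for $\gamma<\eta\beta/2$.

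For the second statement, let $J$ be the least odd integer which is at least $8k(k+1)/\eta$, and put

$$r=2^{kJ},\quad S=\left\lfloor\frac s{kr}\right\rfloor,\quad M=1000\lceil s^{k-\eta}\rceil,\quad\mu=s^{-\eta/(4k)},\quad D=\lceil s^{\eta/(2k)}\rceil .$$

Then $M(4\mu)^{J/2}=O(1/s)$ and $MD^{k-1}=O(s^{k-\eta/2})$, so Lemmas 6 and 9 apply for large $s$. Also $\mu D\ge s^{\eta/(4k)}$. By Assumption B, we may fix $A$ so that no circuit of size $2^{s^{\eta\beta/(4k)}}$ breaks $(A,\mu)$.

The formulas $f_z$ have at most $r$ terms. For $\gamma<\eta\beta/(4k)$, L 8 again rules out the learner. ■

## 6 Conclusion

Assuming the hardness of sparse LPN at large dual distance, we have found the exponent of the sample complexity of $F_{k,s}$ at every running time from polynomial to exhaustive search, in the presence of many irrelevant variables. Several questions remain.

Our tight bound is for conjunctions of $k$-term DNF formulas, and we do not prove it for a single one. For 2-term DNF, Assumption B places the polynomial-time exponent between $3/2$ and $2$.

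We do not know the right exponent when $n$ is comparable to $s$. Spectral methods may beat the bound $s^k$ there. It would also be valuable to obtain the exponent $k$ from LPN on uniformly random sparse matrices.

Finally, we do not settle the question, recalled in [22], of whether 1-decision lists of length $k$ are attribute-efficiently learnable in polynomial time. Our size parameter is the number of leaves in a formula, and the equivalent decision list is much longer.

## A Proof of Claim 10

Throughout, $s$ is sufficiently large in terms of $k,\eta,\gamma$ and $\beta$. Since $J\le\theta\log s+2$, we have $2^{kJ}\le4^ks^{\eta/(4k)}$. Hence

$$s^{1-\eta/(2k)}\le S\le s/k .$$

Also $M\le1000s^k$, because $L\ge1$.

**Part 1.** The inequality $kS2^{kJ}\le s$ follows from the definition of $S$. Next, $s2^b\le2^{s^\gamma}\le n$. The choice of $\mu$ gives

$$(4\mu)^{J/2}=2^{-(k+1)J/\theta}\le s^{-(k+1)},$$

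so $M(4\mu)^{J/2}\le1000/s\le0.01$. Both $M$ and $2^J$ are polynomially bounded in $s$, and so are at most $n$.

**Part 2.** By the hypothesis of Theorem 4,

$$MD^{k-1}=O\big(mL^{(k-1)/\beta}\big)=O(s^{k-\eta}).$$

On the other hand $S^{k-\delta}\ge s^{k-\eta/2}\,s^{-\eta/4}=s^{k-3\eta/4}$. This proves the first hypothesis of Lemma 6. For the second,

$$\binom ba\ge(b/a)^a\ge s^{\gamma a/2}\ge s^{c(k+2)}\ge(4M2^J)^c .$$

**Part 3.** The bounds on $S$ and $b$ give $s^{1/2}\le N\le s^2$. Therefore $MJ\le s^{k+1}\le N^{2k+2}$ and $D\ge L\ge s^\gamma\ge N^{\gamma/2}$. ■

## B Remarks on the Assumptions

Two unconditional facts support the use of dual distance. Suppose that $A$ has dual distance at least $D$, and let $v$ be a noisy codeword of rate $\mu$.

First, any $D-1$ coordinates of $v$ are exactly uniform, since the corresponding rows are linearly independent. Every real polynomial of degree less than $D$ therefore has the same expectation on $v$ as on a uniform vector.

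Second, every nonempty parity of coordinates has bias at most $(1-2\mu)^D$. If the corresponding rows do not sum to zero, the parity is uniform. Otherwise it is a sum of at least $D$ independent noise bits.

The spectral attacks of [4] on block-local generators need a number of outputs which is at least of the order of the number $2^b$ of values of a block. Our matrices have only $\mathrm{poly}(s)$ rows, while $b$ is a positive power of $s$.

The restrictions in Assumption $\mathrm A_\beta$ to constant row weight and constant noise both matter. Without the first, efficiently decodable algebraic codes of large dual distance are counterexamples. Without the second, such a code can be made sparse by splitting each row with auxiliary variables, and it remains decodable at a sufficiently small noise rate. This is why Assumption B is stated only for random block matrices.
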